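\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\Co}{\mathbf{C}}

\begin{document}
\title{Optimal stopping of Brownian motion with broken drift:\\ a short proof for the reward $(1+x)^+$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discounted optimal stopping problem with reward $(1+x)^+$ for a Brownian motion with drift $\mu_1\geq0$ below the origin and $\mu_2>\mu_1+1/2$ above it. Mordecki and Salminen found that there is $r_0\in(\mu_1+1/2,\mu_2)$ such that the continuation region has two components when the discount rate lies in $[r_0,\mu_2)$, and is a half-line for all other positive rates. We give a short proof of their theorem from It\^o's formula and calculus. The rate $r_0$ is obtained as the crossing point of two monotone functions. We also correct a uniqueness assertion about the threshold equation in the original statement.
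\end{abstract}

\section{Introduction}

{\bf 1.1 Motivation.}
For Brownian motion with constant drift and reward $(1+x)^+$, one stops at the first passage over a threshold (Taylor \cite{Taylor}). Mordecki and Salminen \cite{MS} discovered that an upward jump of the drift can change this. For some discount rates the continuation region acquires a bounded component, which they call a \emph{bubble}. The purpose of this note is to derive their description of this phenomenon by elementary means.

\smallskip\noindent
{\bf 1.2 The diffusion and the stopping problem.}
Let $0\leq\mu_1<\mu_2$, let $W$ be a standard Brownian motion, and let
$$
X_t=x+\int_0^t\mu(X_s)\,ds+W_t,\qquad
\mu(x)=\begin{cases}\mu_1,&x<0,\\ \mu_2,&x\geq0.\end{cases}
$$
For $r>0$ and $g(x)=(1+x)^+$ put
\begin{equation}\label{osp}
V_r(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau)\big].
\end{equation}
Here $\tau$ runs over the stopping times of the augmented filtration of $X$, and discounted quantities are taken to be zero on $\{\tau=\infty\}$. We wish to find the stopping set $\St(r)=\{V_r=g\}$ and the continuation region $\Co(r)=\{V_r>g\}$.

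\smallskip\noindent
{\bf 1.3 Earlier work.}
The proof in \cite{MS} constructs candidate value functions in several ranges of $r$ and checks their excessivity with the representation theory of Salminen \cite{Salminen}. It locates possible bubbles with a further theorem from \cite{Salminen}. The existence of a bubble is then obtained by contradiction, using the smooth fit theorem and limits of excessive functions. The same scheme is applied to oscillating Brownian motion in \cite{MS2}. Crocce and Mordecki \cite{CM} use the Riesz representation to give a general algorithm which finds the components of the continuation region for a fixed rate.

The ideas we use have the following sources. Maximizing the ratio of the reward to a harmonic function is the method of Beibel and Lerche \cite{BL}. Christensen and Irle \cite{CI} characterize the stopping set through such maximizers, and Proposition \ref{tangent} below is a version of their result for a differentiable reward. In the coordinates of Dayanik and Karatzas \cite{DK} it is a statement about supporting lines; Maeda \cite{Maeda} has recently used such tangents for diffusions with several skew points. Alvarez and Salminen \cite{AS} determine a critical rate for skew Brownian motion from a monotone equation. Finally, it is observed in \cite[Remark 3]{MS}, as a consequence of the theorem, that at the rate $r_0$ one harmonic function touches the reward twice. We take this property as the definition of $r_0$.

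\smallskip\noindent
{\bf 1.4 Present study.}
We work with the set $\St(r)$ directly and never compute the value function. A tangency test shows that the shape of $\St(r)$ is decided by the signs of $r-\mu_2$ and of $\min\St(r)$. The second sign is found by comparing the maxima of one explicit function over the two half-lines. No theorem on optimal stopping is assumed, not even the existence of an optimal time.

Section \ref{prelim} contains the tangency test, and Section \ref{broken} the possible shapes of $\St(r)$. In Section \ref{solution} we assume $\mu_2>\mu_1+1/2$ and prove Theorem \ref{main}, which is the main result of \cite{MS} (Proposition 8 there). For $r<r_0$ the threshold is described in \cite{MS} as the unique root of an equation. That equation can have several roots, and we show that the threshold is the largest one; see Remark \ref{unique}.

\section{Preliminary results}\label{prelim}

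Call $u\in C^1(\R)$ \emph{regular} if it is $C^2$ outside a finite set, at whose points $u''$ has finite one-sided limits. Write
$$
Lu(x)=\tfrac12u''(x+)+\mu(x)u'(x)-ru(x).
$$
A regular $h$ with $Lh=0$ on $\R$ is called \emph{harmonic}. This is a linear equation with piecewise constant coefficients. Hence for every $(x,p,q)$ there is exactly one harmonic $h$ with $h(x)=p$ and $h'(x)=q$, and each value $h(y)$ depends continuously on $(x,p,q)$.

It\^o's formula holds for regular $u$ (see \cite[VI.1.5 and VI.1.6]{RY}) and shows that
$e^{-rt}u(X_t)-\int_0^te^{-rs}Lu(X_s)\,ds$
is a continuous local martingale. We need two consequences.
\begin{itemize}
\item[(A)] If $u$ is regular, $u\geq g$ and $Lu\leq0$, then $\{u=g\}\subseteq\St(r)$. Indeed, $e^{-rt}u(X_t)$ is a non-negative supermartingale, so $g\leq V_r\leq u$.
\item[(B)] If $h$ is harmonic and bounded on an open interval containing $x$, and $\tau$ is the exit time from that interval, then $h(x)=\E_x[e^{-r\tau}h(X_\tau)]$. Indeed, the stopped local martingale is bounded.
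\end{itemize}

For $x>-1$ let $h_x$ be the harmonic function tangent to $g$ at $x$, that is, $h_x(x)=1+x$ and $h_x'(x)=1$.

\begin{proposition}\label{tangent}
A point $x>-1$ belongs to $\St(r)$ if and only if $h_x\geq g$ on $\R$.
\end{proposition}

\begin{proof}
Sufficiency follows from (A). Conversely, suppose that $h_x(z)<g(z)$ for some $z>x$. Let $h$ be harmonic with $h(x)=g(x)$ and $h'(x)=1+\varepsilon$, where $\varepsilon>0$ is so small that still $h(z)<g(z)$. Since $h'(x)>g'(x)$, we also have $h(y)<g(y)$ for some $y<x$. The exit time $\tau$ from $(y,z)$ is a.s.\ finite, because $X_t\geq x+W_t$. By (B),
$$
V_r(x)\geq\E_x\big[e^{-r\tau}g(X_\tau)\big]>\E_x\big[e^{-r\tau}h(X_\tau)\big]=g(x).
$$
If $z<x$, use the slope $1-\varepsilon$ and a point $y>x$.
\end{proof}

\begin{proposition}\label{rules}
\begin{itemize}
\item[(a)] The set $\St(r)\cap(-1,\infty)$ is closed in $(-1,\infty)$, and $Lg\leq0$ on it.
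\item[(b)] Let $-1<y\leq z\leq\infty$, where $y\in\St(r)$, and $z\in\St(r)$ or $z=\infty$. If $Lg\leq0$ on $[y,z)$, then $[y,z)\subseteq\St(r)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The condition $h_x\geq g$ is preserved under limits in $x$. When it holds, $h_x-g$ is non-negative and vanishes at $x$ together with its derivative. Therefore
$$
0\leq\tfrac12(h_x-g)''(x+)=L(h_x-g)(x)=-Lg(x).
$$
(b) Let $u$ equal $h_y$ on $(-\infty,y)$, $g$ on $[y,z)$ and, if $z$ is finite, $h_z$ on $[z,\infty)$. Then $u$ is regular, $Lu\leq0$, and $u\geq g$ by Proposition \ref{tangent}. Apply (A).
\end{proof}

\section{Stopping sets for the broken drift}\label{broken}

Put $\lambda=\lambda(r)=\sqrt{\mu_1^2+2r}-\mu_1>0$ and $\nu_\pm=\pm\sqrt{\mu_2^2+2r}-\mu_2$. The increasing fundamental solution is the harmonic function
$$
\psi_r(x)=\begin{cases}
e^{\lambda x},&x\leq0,\\[2pt]
e^{\nu_-x}+\dfrac{\lambda-\nu_-}{\nu_+-\nu_-}\,\big(e^{\nu_+x}-e^{\nu_-x}\big),&x\geq0.
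\end{cases}
$$
It is positive and grows exponentially at $+\infty$. So the continuous function
$$
Q_r=g/\psi_r
$$
vanishes on $(-\infty,-1]$, is positive elsewhere, and tends to $0$ at $+\infty$. Let $c=c(r)>-1$ be the \emph{smallest} point where $Q_r$ attains its maximum.

Let $H_y=\inf\{t\geq0\colon X_t\geq y\}$. For $x\leq y$, (B) gives
\begin{equation}\label{hit}
\E_x\big[e^{-rH_y}\big]=\psi_r(x)/\psi_r(y),
\end{equation}
and so $V_r(x)\geq\psi_r(x)Q_r(y)$. Consequently,
\begin{equation}\label{wait}
x\in\Co(r)\quad\text{whenever}\quad Q_r(x)<Q_r(y)\ \text{ for some }y\geq x.
\end{equation}

\begin{proposition}\label{shape}
If $r\geq\mu_2$, then $\St(r)=[c,\infty)$. If $0<r<\mu_2$, then $c\neq0$ and
$$
\St(r)=\begin{cases}
[c,\infty),&\text{if }c>0,\\
[c,c_2]\cup[c_3,\infty)\ \text{ with }c\leq c_2<0<c_3,&\text{if }c<0.
\end{cases}
$$
\end{proposition}

\begin{proof}
By \eqref{wait}, $\St(r)\subseteq[c,\infty)$, so $\St(r)$ is closed by Proposition \ref{rules}(a). Applying (A) to $u=Q_r(c)\psi_r$ shows that $c\in\St(r)$. Next take $u=1+k\psi_r$ with $k=\max_{x>0}x/\psi_r(x)$. Then $Lu=-r$ and $u\geq g$, with equality at a positive point. By (A) this point is in $\St(r)$, so $c_3=\min\big(\St(r)\cap[0,\infty)\big)$ exists.

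The function
\begin{equation}\label{Lg}
Lg(x)=\mu(x)-r(1+x),\qquad x>-1,
\end{equation}
decreases on $(-1,0)$ and on $[0,\infty)$. By Proposition \ref{rules}(a) it is non-positive at $c$ and at $c_3$. Hence $Lg\leq0$ on $[c_3,\infty)$ and, if $c<0$, on $[c,0)$.

If $r\geq\mu_2$, then $Lg\leq0$ on all of $[0,\infty)$, and Proposition \ref{rules}(b) gives $\St(r)=[c,\infty)$.

If $r<\mu_2$, then $Lg(0)>0$, so $0\notin\St(r)$. Thus $c\neq0$ and $c_3>0$, and Proposition \ref{rules}(b) gives $[c_3,\infty)\subseteq\St(r)$. When $c>0$ we have $c=c_3$ and are done. When $c<0$, the point $c_2=\max\big(\St(r)\cap[c,0]\big)$ is negative, and Proposition \ref{rules}(b) gives $[c,c_2]\subseteq\St(r)$.
\end{proof}

\section{Solution of the stopping problem}\label{solution}

It remains to find the sign of $c$. As a critical point of $Q_r$, it solves
\begin{equation}\label{root}
G(x):=(1+x)\psi_r'(x)-\psi_r(x)=0.
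\end{equation}
Put $a=1/\lambda-1$ and $b=\mu_2/r-1$. As in \cite{MS}, the formula for $\psi_r$ and the equation $L\psi_r=0$ give
\begin{align}
G(x)&=\lambda e^{\lambda x}(x-a),&&x\leq0,\label{left}\\
\big(e^{2\mu_2x}G(x)\big)'&=2re^{2\mu_2x}\psi_r(x)(x-b),&&x>0.\label{right}
\end{align}
In particular, $c\leq0$ forces $c=a$. The function $\lambda(r)$ is continuous and strictly increasing, and $\lambda(\mu_1+\frac12)=1$. Hence $a$ has the sign of $\mu_1+\frac12-r$.

\begin{theorem}\label{main}
Assume $\mu_1\geq0$ and $\mu_2>\mu_1+\frac12$. There is $r_0\in(\mu_1+\frac12,\mu_2)$ such that the following hold for problem \eqref{osp}.
\begin{itemize}
\item[(i)] For $r_0\leq r<\mu_2$,
$$
\Co(r)=(-\infty,c_1)\cup(c_2,c_3),\qquad -1<c_1\leq c_2<0<c_3,
$$
where $c_1=1/\lambda(r)-1$. For $r=r_0$ we have $c_1=c_2$.
\item[(ii)] For $r\geq\mu_2$, $\Co(r)=(-\infty,c_-)$, where
$$
c_-=\frac1{\lambda(r)}-1=\frac{\sqrt{\mu_1^2+2r}+\mu_1-2r}{2r}<0
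$$
is the only root of \eqref{root}.
\item[(iii)] For $0<r<r_0$, $\Co(r)=(-\infty,c_+)$, where $c_+>0$ is the only root of \eqref{root} in $[\mu_2/r-1,\infty)$, and so the largest root. It is the only real root if and only if $r<\mu_1+\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (ii).} For $r\geq\mu_2$ we have $a<0$ and $b\leq0$. So $G(0)>0$ by \eqref{left}, and $G>0$ on $[0,\infty)$ by \eqref{right}. Thus $a$ is the only root of $G$, and hence the only maximizer of $Q_r$. Proposition \ref{shape} gives (ii).

\smallskip
\emph{The critical rate.} For $r\leq\mu_1+\frac12$ we have $c>0$. Indeed, $c\neq0$ by Proposition \ref{shape}, and $c<0$ would force $c=a\geq0$.

For $r\geq\mu_1+\frac12$ we have $\lambda\geq1$ and $a\leq0$, and we compare
\begin{align*}
M_-(r)&:=\max_{x\leq0}Q_r(x)=Q_r(a)=e^{\lambda-1}/\lambda,\\
M_+(r)&:=\max_{y\geq0}Q_r(y)=\max_{y\geq0}\,(1+y)\,\E_0\big[e^{-rH_y}\big].
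\end{align*}
The first maximum is attained only at $a$, and the second line uses \eqref{hit}. By the definition of $c$, we have $c\leq0$ if and only if $M_-(r)\geq M_+(r)$.

Since $\lambda\geq1$, the function $M_-$ is continuous and strictly increasing. The function $M_+$ is finite for all $r>0$ and is a supremum of non-increasing convex functions of $r$. It is therefore non-increasing and convex, and hence continuous. So $M_--M_+$ is continuous and strictly increasing. It is negative at $r=\mu_1+\frac12$, where $c>0$. It is positive at $r=\mu_2$, where $a<0$ is the only maximizer of $Q_r$. Let $r_0\in(\mu_1+\frac12,\mu_2)$ be its zero. Then
$$
c>0\quad\text{for }0<r<r_0,\qquad c=a<0\quad\text{for }r\geq r_0,
$$
and Proposition \ref{shape} gives the form of $\Co(r)$ in (i) and in (iii).

\smallskip
\emph{End of part (i).} For $r=r_0$, every $x\leq0$ other than $a$ satisfies $Q_r(x)<M_-(r)=M_+(r)$, and so lies in $\Co(r)$ by \eqref{wait}. Hence $c_1=c_2=a$.

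\smallskip
\emph{End of part (iii).} Since $c_+=c$ is a positive point of $\St(r)$, Proposition \ref{rules}(a) and \eqref{Lg} give $c_+\geq b>0$. By \eqref{right}, $e^{2\mu_2x}G(x)$ is strictly decreasing on $[0,b]$ and strictly increasing on $[b,\infty)$. So $c_+$ is the only root in $[b,\infty)$. If $r<\mu_1+\frac12$, then $G<0$ on $(-\infty,0]$ by \eqref{left}, hence also on $[0,b]$, and there is no other root. If $r\geq\mu_1+\frac12$, then $a\leq0$ is another root.
\end{proof}

\begin{remark}\label{unique}
Theorem \ref{main} departs from the statement in \cite{MS} in two respects. In (i) it identifies $c_1$ and improves $c_2\leq0$ to $c_2<0$. In (iii) it corrects the assertion that \eqref{root} has a unique solution for all $r<r_0$, which fails for $\mu_1+\frac12\leq r<r_0$. (The second root at $r=\mu_1+\frac12$ is already noted in the proof in \cite{MS}.) For $\mu_1+\frac12<r<r_0$ even the positive root is not unique: $G(0)>0$, while $Q_r(c_+)>Q_r(0)$ shows that $G=-\psi_r^2Q_r'$ is negative somewhere in $(0,c_+)$.
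\end{remark}

\begin{remark}
Proposition \ref{shape} and formula \eqref{left} require only $0\leq\mu_1<\mu_2$. They show that a bubble can occur only if $r<\mu_2$ and $c=a<0$, hence only if $\mu_1+\frac12<r<\mu_2$. This recovers the fact, also from \cite{MS}, that $\Co(r)$ is a half-line for every $r>0$ when $0\leq\mu_1<\mu_2\leq\mu_1+\frac12$.
\end{remark}

\end{document}
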